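\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rh}{R^{\mathrm{het}}}
\allowdisplaybreaks

\title{The Price of Asynchrony in Differentially Private Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous decentralized training needs no server and does not wait for slow workers. Experiments suggest that under differential privacy it is as accurate as synchronous training. In this paper, we determine when this can be true, over all protocols, for strongly convex learning by $K$ workers with $n$ records each. If the workers share one data distribution and a bound on the number of stragglers is known, asynchrony costs a constant factor. If no bound is known, a single inequality characterizes the accuracies that can be guaranteed simultaneously, and the cost is $\Theta(\log K)$. If the distributions differ and the objective is that of the workers who remain active, $f\le K/2$ stragglers force excess risk $\Omega((f/K)^2/\log(Kn))$ as soon as $f$ and the dimension exceed a multiple of $\log(Kn)$. This is tight up to the logarithm. Synchronous private learning and asynchronous non-private learning have no such floor, so asynchrony increases the sample complexity of private learning exponentially. The matching upper bounds come from one consensus-free algorithm, which is private against malicious workers that also control the network.
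\end{abstract}

\section{Introduction}
In distributed learning, worker $k\in[K]$ holds $n$ independent records from a distribution $\mathcal D_k$. When a set $Q$ of workers keeps training at equal speed and the others have stopped, the problem being solved is
\begin{equation}\label{eq:obj}
\min_{\w\in\W} F_Q(\w):=\frac1{|Q|}\sum_{k\in Q}F_k(\w),\qquad F_k(\w):=\E_{\xi\sim\mathcal D_k}\,\ell(\w;\xi),\qquad \W\subseteq\mathbb R^d .
\end{equation}
This is the objective of asynchronous decentralized SGD \cite{lian}, which weights each worker by its share of the updates. Xu, Zhang and Wang \cite{xu} added differential privacy (DP) to that algorithm. They analyzed it with workers activated independently from a fixed distribution. From their experiments they concluded that it matches private synchronous training (SYNC) in accuracy.

There is a reason to doubt that this holds in general. On one hand, an asynchronous worker cannot tell a slow peer from a departed one, so it must produce a good model from the peers it currently hears. On the other hand, privacy loss is permanent. If the silent peers return, the budget spent in their absence is gone. Neither fact alone limits the final accuracy, but together they might.

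In this paper, we measure their joint effect. Our contributions are as follows:
\begin{itemize}
\item \textbf{An exponential price for heterogeneous data.} If half of the workers may straggle, every private asynchronous protocol needs $\exp(\Omega(\min\{K,d,1/\alpha\}))$ records to solve (\ref{eq:obj}) to accuracy $\alpha$, for some smooth strongly convex loss. SYNC needs polynomially many. We find the minimax risk up to one logarithm (Theorem~\ref{the:het}).
\item \textbf{An exact law for homogeneous data.} SYNC can be optimal for every number of active workers at once. An asynchronous protocol must divide its privacy budget among the scales $1,2,4,\dots,K$, and every division is achievable. The price is $\Theta(\log K)$ (Theorem~\ref{the:kraft}). It disappears if the scale is known (Theorem~\ref{the:known}).
\item \textbf{A matching algorithm.} LC-DPGD makes $T$ adaptive gradient steps while using each worker's data at most $T$ times. It does so even when a majority may stall, in which case the workers cannot agree on the current iterate (Theorems~\ref{the:utility} and~\ref{the:privacy}).
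\end{itemize}

\section{Related Work}
\subsection{Differential Privacy}
A random variable is $\rho$-zCDP if replacing one record changes its law by at most $a\rho$ in R\'enyi divergence of every order $a>1$ \cite{bs,mironov}. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. As in \cite{bno}, we apply the notion to the view of a coalition.

\begin{deff}[$(c,\rho)$-privacy]
An adversary fixes a set $C$ of at most $c$ workers, controls them arbitrarily, and schedules the network adaptively. It sees all messages addressed to $C$, the times and endpoints of all messages, and every model that any worker publishes. A protocol is $(c,\rho)$-private if each finite part of this view is $\rho$-zCDP in the records of the workers outside $C$.
\end{deff}

\subsection{Differentially Private Distributed Learning}
Optimal rates for strongly convex learning are known with a trusted curator \cite{bst} and with no trust between workers \cite{lr}. Distributed noise generation \cite{odo} and secure aggregation \cite{bon} lie in between, and \cite{bno,css} prove lower bounds for summation against coalitions. Other work analyzes the privacy of particular gossip algorithms \cite{muf,kk}.

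The closest work concerns dropouts. Jiang \emph{et al.} \cite{dordis} adjust the noise to the actual number of dropouts, using a server and synchronous rounds. Vithana \emph{et al.} \cite{vit} estimate the mean of the responding users and optimize over one-round Gaussian mechanisms. Del Pozzo \emph{et al.} \cite{del} give private federated averaging on an asynchronous network, under a computational assumption and known fault bounds. We are not aware of an earlier separation between synchronous and asynchronous DP learning that holds for all protocols. Separations are known for other restrictions, such as continual release \cite{jain} and non-interactive local privacy \cite{df}.

Our lower bounds combine indistinguishable schedules \cite{flp,bt} with fingerprinting \cite{buv,bsu}, in the Fisher information form of \cite{ccv}. Theorem~\ref{the:kraft} uses a singular value argument in the spirit of \cite{lm}. Theorem~\ref{the:het} places many independent features in one convex loss, as in \cite{fel}, and makes the protocol answer many convex queries in the sense of \cite{ull}.

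\section{LC-DPGD Algorithm}
Every ordered pair of workers, including $(j,j)$, has a private authenticated channel. In the \emph{event} $(i,j)$, worker $j$ takes a step. It receives the oldest undelivered message from $i$, if there is one. It then computes with real numbers and private coins, sends finitely many messages, and may change its published model $\w^{(j)}\in\W$. A \emph{schedule} is an infinite sequence of events. A worker is \emph{live} if it takes infinitely many steps, and is a \emph{straggler} otherwise. We write $Q$ for the live set, and $\hat F_k,\hat F_Q$ for the empirical versions of $F_k,F_Q$.

Longest-chain DP gradient descent (LC-DPGD) waits for $q$ workers at a time, where $q$ is a parameter. Each worker stores a \emph{chain} $(\w_1,\dots,\w_{t+1})$ of \emph{height} $t\le T$. Each worker also leads its own sequence of \emph{sessions}. There are three ingredients.
\begin{itemize}
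\item \textbf{Share noisy gradients.} We use Shamir's scheme \cite{sha} with integer interpolation \cite{sho}. Let $\kappa=\min\{c,q-1\}$. The share of $\mathbf y$ for worker $j$ is $\mathbf y+\sum_{s=1}^{\kappa}j^s\mathbf r_s$ in $(\mathbb R/M\mathbb Z)^d$, where the $\mathbf r_s$ are independent and uniform. Lagrange coefficients become integers after multiplication by $K!$. Hence $\kappa+1$ shares of a sum $\mathbf Y$ give $K!\,\mathbf Y$ modulo $M$, which determines $\mathbf Y$ if $\|\mathbf Y\|<M/(2K!)$.
\item \textbf{Hold a lottery.} Leaders at the same height compete for the same privacy budget. To keep them apart, a session is \emph{real} only with a small probability $p$, and higher chains replace lower ones, as in \cite{nak}. We need no bound on delays, because each leader has only one session open.
\item \textbf{Name sessions by history.} A malicious leader may request sums over different sets and subtract them. A worker therefore names a session by its leader and the list of sets that this leader announced to it earlier. Workers who were told different things never again share a session of that leader. This is fork consistency \cite{ms}.
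\end{itemize}
Algorithm~\ref{alg} gives the procedure. Shares, acknowledgments and replies carry the session name. Malformed, repeated and out-of-turn messages are ignored.

\begin{algorithm}[htbp]
\caption{LC-DPGD at worker $k$ (all parts run concurrently)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization}: the chain is $(\w_1)=(\mathbf 0)$. Each \textsc{start} and \textsc{ack} carries the sender's chain. The receiver first adopts it if it is strictly higher than its own.
\Loop\ as a leader
\State Let $t$ be the current height. Declare the session real with probability $p$. Broadcast \textsc{start} with this flag.
\State Wait for \textsc{ack} from a set $S$ of $q$ workers. Broadcast \textsc{set}$(S)$.
\State Wait for $\kappa+1$ replies and reconstruct $\mathbf Y$.
\State If the session is real and the height is still $t<T$, append $\w_{t+2}=\Pi_\W(\w_{t+1}-\eta_{t+1}\mathbf Y/q)$.
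\EndLoop
\State \textbf{On} \textsc{start} with chain $(\w_1,\dots,\w_{t+1})$: if the session is real, $k$ has height $t<T$, and $k$ has not yet used its data at height $t$, put $\mathbf v_k=\nabla\hat F_k(\w_{t+1})$. Otherwise put $\mathbf v_k=\mathbf 0$. Send every worker its share of $\mathbf y_k=\mathbf v_k+\mathcal N(0,\sigma^2\mathbf I)$, and send \textsc{ack} to the leader.
\State \textbf{On} \textsc{set}$(S)$: once shares with this session's name have arrived from all of $S$, reply with their sum.
\State \textbf{Output}: on reaching height $T$, publish $\bar\w=\sum_{t=1}^Tt\w_t/\sum_{t=1}^Tt$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
Throughout, $K\ge2$ and $0<\rho\le1$, and $\lesssim$ hides absolute constants. We put
\[
u=\frac d{n^2\rho},\qquad h_q=\max\{1,q-c\},\qquad R^*(q)=\min\Big\{1,\ \frac1{qn}+\frac u{q\,h_q}\Big\}.
\]
Thus $R^*(q)$ is the trusted-curator rate on $qn$ records when $q\ge2c$, and the local rate when $q\le c+1$.

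\subsection{Utility Guarantee}
\begin{assum}\label{as:loss}
The set $\W$ is the unit ball. Each $\ell(\cdot;\xi)$ is differentiable and $1$-strongly convex on $\W$, with gradient norm at most $G=5$.
\end{assum}

\begin{assum}\label{as:sched}
When utility is measured, all workers follow the protocol, and the schedule has three properties.
\begin{itemize}
\item[1)] (Independence). It is fixed in advance, independently of the data and the coins.
\item[2)] (Fairness). If $j$ is live and $i$ takes at least one step, then $(i,j)$ occurs infinitely often.
\item[3)] (Finite Transient). It is eventually periodic.
\end{itemize}
\end{assum}
The third property only strengthens our lower bounds. LC-DPGD does not need it.

Let $\w^{(j)}_N$ be the model published by $j$ after $N$ events. The \emph{risk} of a protocol is
\[
\Rh(q)=\sup\ \limsup_{N\to\infty}\ \Big(\E F_Q(\w^{(j)}_N)-\min_\W F_Q\Big),
\]
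where the supremum is over $\mathcal D_1,\dots,\mathcal D_K$, schedules with $|Q|\ge q$, and $j\in Q$. We write $R(q)$ for the same quantity with all $\mathcal D_k$ equal. A protocol may run forever and revise its models at will, so lower bounds on these risks hold for any amount of computation and communication.

For integer $T\ge\max\{K^3,K^2n^2\}$ and $0<\gamma\le1/(K^2n)$, we run LC-DPGD with
\begin{equation}\label{eq:par}
\sigma^2=\frac{4G^2T}{n^2h_q\rho},\qquad p=\frac{\gamma}{K^3T},\qquad M=2K!\sqrt{T(q^2G^2+qd\sigma^2)/\gamma}.
\end{equation}

\begin{theorem}[Utility Guarantee]\label{the:utility}
Let $1\le q\le K$ and $\eta_t=2/(t+1)$. If at least $q$ workers are live, each of them reaches height $T$ within $T/p$ of its own sessions in expectation. Moreover,
\[
R(q)\lesssim R^*(q),\qquad \Rh(q)\lesssim R^*(q)+(1-q/K)^2 .
\]
\end{theorem}

The algorithm also applies without convexity.

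\begin{prop}\label{prop:nc}
Replace Assumption~\ref{as:loss} by the following: $\W=\mathbb R^d$, the losses are $G$-Lipschitz and $L$-smooth, and $\hat F_Q(\mathbf 0)-\inf\hat F_Q\le\Phi$. Let $A^2=\Phi qh_q/(2LG^2u)$, $T\ge LA$ and $\eta_t=A/T$. If $|Q|\ge q$, a uniformly random $\w\in\{\w_1,\dots,\w_T\}$ from a live worker's final chain satisfies
\[
\E\|\nabla\hat F_Q(\w)\|^2\le\frac{6G\sqrt{dL\Phi}}{n\sqrt{qh_q\rho}}+16G^2(1-q/K)^2+2\gamma G^2 .
\]
\end{prop}
When $q-c=\Omega(K)$, the first term has the order stated in \cite[Proposition 2]{xu}. That analysis counts the choice of the active worker as secret subsampling. Here the adversary may make this choice itself.

\subsection{Privacy Guarantee}
\begin{theorem}[Privacy Guarantee]\label{the:privacy}
For $G$-Lipschitz losses, LC-DPGD with parameters (\ref{eq:par}) is $(c,\rho)$-private. So is any collection of concurrent copies whose budgets sum to at most $\rho$.
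\end{theorem}

\section{Deployment in the Wild}
We now compare the best asynchronous protocol with SYNC in three cases. A \emph{synchronous} network runs in rounds. In each round every remaining worker sends its messages, and these arrive within the round. A worker may stop between rounds, and then never returns. Risk and privacy are defined as before.

\begin{prop}[SYNC baseline]\label{prop:sync}
One synchronous $(c,\rho)$-private protocol has $R(q)\lesssim R^*(q)$ for all $q$ simultaneously. For each $f$ and $q=K-f$, a synchronous $(c,\rho)$-private protocol has
\[
\Rh(q)\lesssim\frac1{qn}+\frac{(f+1)\,u}{q\,h_q}.
\]
\end{prop}

\paragraph{Case I: A known bound on the number of stragglers}
The \emph{quadratic loss} is $\ell(\w;\xi)=\frac12\|\w-\xi\|^2$ with $\|\xi\|\le1$.

\begin{theorem}\label{the:known}
Every $(c,\rho)$-private protocol for the quadratic loss, synchronous or not, has $R(q)\gtrsim R^*(q)$ for every $q$.
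\end{theorem}
By Theorem~\ref{the:utility}, asynchrony therefore costs only a constant factor at any single $q$.

\paragraph{Case II: An unknown number of stragglers}
Now one protocol has to serve all values of $q$. Let $J=\lfloor\log_2K\rfloor$.

\begin{theorem}\label{the:kraft}
\begin{itemize}
\item[(a)] Every asynchronous $(0,\rho)$-private protocol for the quadratic loss satisfies
\begin{equation}\label{eq:kraft}
\sum_{0\le j\le J:\ R(2^j)\le1/18}\ \frac{u}{4^jR(2^j)}\le3024 .
\end{equation}
\item[(b)] Conversely, let $b_0,\dots,b_J\ge0$ have sum at most $1$. For every loss in Assumption~\ref{as:loss}, some asynchronous $(c,\rho)$-private protocol has
\[
R(2^j)\lesssim\min\Big\{1,\ \frac1{2^jn}+\frac u{4^jb_j}\Big\}\quad\text{whenever }2^j\ge2c .
\]
Every asynchronous $(c,\rho)$-private protocol for the quadratic loss is matched by one of these, up to a constant factor, at all $q\ge4c$ simultaneously.
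\item[(c)] If $K/n\le u\le1$, the smallest achievable value of $\max_qR(q)/R^*(q)$ for the quadratic loss is $\Omega(\log\frac K{c+1})$ and $O(\log K)$. For $c\le K^{0.99}$ it is $\Theta(\log K)$.
\end{itemize}
\end{theorem}
SYNC only has to keep each term of (\ref{eq:kraft}) bounded, whereas an asynchronous protocol has to bound their sum. The reason is that the network may split into isolated groups that merge in pairs. Each group must act as if it were the only survivor, so every worker pays at every scale.

\begin{remark}
This logarithm also requires decentralization. A trusted server that never stalls can split the workers, in order of arrival, into disjoint groups of sizes $1,2,4,\dots$ and spend the full budget on each. The largest complete group always contains a quarter of the arrivals.
\end{remark}

\paragraph{Case III: Heterogeneous data}
Here the objective (\ref{eq:obj}) depends on the live set. Theorem~\ref{the:utility} ignores this dependence and pays a bias of order $(f/K)^2$. Our main lower bound says that little more can be done.

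\begin{theorem}\label{the:het}
Let $m=\lceil8\ln(43K^2n^2)\rceil$, and suppose $m\le f\le K/2$ and $m\le d$. There is a $3$-smooth loss satisfying Assumption~\ref{as:loss} for which every asynchronous $(0,\rho)$-private protocol has
\[
\Rh(K-f)\gtrsim\frac{(f/K)^2}{\log(Kn)} .
\]
This holds even if the workers have a trusted server that never stalls.
\end{theorem}
In this range, Theorems~\ref{the:utility}, \ref{the:known} and~\ref{the:het} show that the minimax risk under Assumption~\ref{as:loss} is $R^*(K-f)+(f/K)^2$, up to constants and a factor $\log(Kn)$ in the second term. By strong convexity, the lower bound also holds for $\E\|\nabla F_Q\|^2$, the criterion used in \cite{xu}.

Take $f=K/2$ and a target risk $\alpha$. Theorem~\ref{the:het} implies that $m>\min\{f,d\}$ or $m\gtrsim1/\alpha$. Thus, once $\min\{K,d,1/\alpha\}$ exceeds a constant,
\[
\text{asynchronous protocols need }\ Kn\ge e^{\Omega(\min\{K,d,1/\alpha\})},\qquad
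\text{while }\ n=O\Big(\frac1\alpha+\sqrt{\frac d{\rho\alpha}}\Big)\ \text{ suffices for SYNC.}
\]

\begin{remark}
Without privacy there is no floor. Let each worker send everyone its records, and a heartbeat at every step. At its $N$-th step, a worker minimizes the empirical loss of the peers it heard in its last $N/2$ steps. By Assumption~\ref{as:sched} this set eventually equals $Q$, so $\Rh(q)\lesssim1/(qn)$ for all $q$.
\end{remark}

\begin{remark}\label{rem:ed}
All lower bounds also hold for $(\epsilon,\delta)$-DP with $\epsilon\le1$, with $\rho$ replaced by $\epsilon^2$, provided $\delta\le\epsilon^2/(4D)$. Here $D=d$ in Cases I and II, and $D=43K^2n^2$ in Case III. See Lemma~\ref{lem:fp}.
\end{remark}

\noindent\underline{Summary} The price of asynchrony is constant in Case I and logarithmic in Case II. In Case III it is exponential in sample complexity.

\section{Conclusion}
Asynchronous private learning can match SYNC when the data are homogeneous and the level of participation is known. Dropping either condition opens a gap, and we have determined its size. Our results concern accuracy rather than speed. LC-DPGD uses a complete graph and a polynomial but large number of sessions, and it does not resist poisoning. It remains open to reduce this overhead, to complete Theorem~\ref{the:kraft} for $c<q<4c$, and to settle Case III for structured losses such as generalized linear models.

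\section*{Broader Impact Statement}
Sites that train on sensitive data often go offline and return. Our results show that guarantees obtained under steady participation need not survive such changes. Fixing a quorum and a target population in advance avoids the two obstacles found here, although it may underrepresent slow sites.

\appendix
\section{Proofs of Theorem~\ref{the:utility} and Proposition~\ref{prop:nc}}
Fix a schedule. Real and other sessions send the same kinds of messages under the same conditions. So the order and endpoints of all messages, and all sets $S$, are deterministic. The lottery coins then determine all heights, and which session produced each entry of each chain.

A \emph{collision} occurs if some worker receives two real \textsc{start}s of the same height $t<T$, and has height $t$ itself after each of them.

\begin{lemma}\label{lem:col}
The probability of a collision is at most $K^3Tp=\gamma$.
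\end{lemma}
\begin{proof}
After a real session of height $t<T$, its leader has either appended an iterate or adopted a higher chain. Its next \textsc{start} therefore has height above $t$.

Fix a worker and number the \textsc{start}s it receives. Their flags are independent. Suppose that numbers $a<a'$ collide. By the previous paragraph, $a$ is the last \textsc{start} from its sender before $a'$. This leaves at most $K$ deterministic choices of $a$ for each $a'$. Also, the first $a'$ \textsc{start}s have heights below $T$, and real ones from the same sender have distinct heights. So at most $KT$ of them are real. The probability of a collision at this worker is thus at most
\[
\sum_{a'\ge2}Kp^2\Pr[\mathrm{Bin}(a'-2,p)<KT]=Kp^2\cdot\frac{KT}p,
\]
because the probabilities sum to the expected waiting time for $KT$ successes. Now sum over the workers.
\end{proof}

\begin{lemma}\label{lem:gd}
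Let $S_1,\dots,S_T$ be fixed sets of at least $q$ workers, with every $F_{S_t}-F_Q$ being $\zeta$-Lipschitz. Let $\mathbf n_t$ be independent centered vectors, independent of the data, with $\E\|\mathbf n_t\|^2\le s^2$. Under Assumption~\ref{as:loss}, the recursion
\begin{equation}\label{eq:rec}
\w_{t+1}=\Pi_\W\big(\w_t-\eta_t(\nabla\hat F_{S_t}(\w_t)+\mathbf n_t)\big)
\end{equation}
with $\eta_t=2/(t+1)$ satisfies $\E F_Q(\bar\w)-\min F_Q\lesssim\frac1{qn}+\frac1{\sqrt T}+\frac{s^2}T+\zeta^2$.
\end{lemma}
\begin{proof}
We use the averaging of \cite{lsb} and a stability argument as in \cite{bfgt}. Let $\w^*$ minimize $F_Q$. Put $D_t=\E\|\w_t-\w^*\|^2$ and $A_t=\E[\hat F_{S_t}(\w_t)-\hat F_{S_t}(\w^*)]$. Strong convexity gives
\[
D_{t+1}\le(1-\eta_t)D_t-2\eta_tA_t+\eta_t^2(G^2+s^2).
\]
Multiplying by $t(t+1)/4$ and summing yields $\sum_ttA_t\le T(G^2+s^2)$.

Run (\ref{eq:rec}) with the same noise on two neighboring datasets, and let $\delta_t$ be the distance between the iterates. The gradients differ by at most $2G$. The inner product of their difference with the difference of the iterates is at least $\delta_t^2-2G\delta_t/(qn)\ge\delta_t^2/2-2G^2/(qn)^2$. Hence
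\[
\delta_{t+1}^2\le(1-\eta_t)\delta_t^2+4\eta_tG^2/(qn)^2+4\eta_t^2G^2 .
\]
Multiplying by $t(t+1)$ and summing gives $\delta_t^2\le4G^2/(qn)^2+16G^2/t$. Exchanging each record with an independent copy now shows that
\[
\E F_{S_t}(\w_t)-F_{S_t}(\w^*)\le A_t+G^2\big(2/(qn)+4/\sqrt t\big).
\]
Finally, let $e(\w)=F_Q(\w)-F_Q(\w^*)\ge\frac12\|\w-\w^*\|^2$. Then
\[
F_{S_t}(\w)-F_{S_t}(\w^*)\ge e(\w)-\zeta\|\w-\w^*\|\ge\tfrac12e(\w)-\zeta^2 .
\]
Average with weights proportional to $t$ and use convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:utility}]
Consider a session of a live leader. All live workers acknowledge it, so $S$ is formed. Each member of $S$ has already sent all its shares, so all live workers reply. Thus every such session ends, and $T$ real sessions bring the leader to height $T$.

Condition on lottery coins that cause no collision, and consider a session that appends an iterate to a chain of height $t$. Every $i\in S$ had height at least $t$ after the \textsc{start}. It had no more, since otherwise the leader would have adopted the chain in its \textsc{ack}. As there is no collision, $i$ contributed its gradient at the leader's last iterate.

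Hence any given chain of height $T$ follows (\ref{eq:rec}) with fixed sets of size $q$ and
\[
s^2=d\sigma^2/q=4G^2uT/(qh_q),
\]
unless one of its $T$ sums has norm at least $M/(2K!)$. Each sum has second moment at most $q^2G^2+qd\sigma^2$, so this has probability at most $\gamma$ by Markov's inequality.

For homogeneous data, $\zeta=0$. In general, the uniform distributions on $S_t$ and $Q$ are each within $2(1-q/K)$ of the uniform distribution on $[K]$ in $\ell_1$, so $\zeta=4G(1-q/K)$ is valid. Apply Lemma~\ref{lem:gd}. The excess risk never exceeds $2G$, so the two failure events add at most $4G\gamma$. The published model is eventually constant, and bounded convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nc}]
The same reduction to (\ref{eq:rec}) applies, and $\|\nabla\hat F_{S_t}-\nabla\hat F_Q\|\le\zeta=4G(1-q/K)$. For $\eta=A/T\le1/L$, smoothness gives
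\[
\E\hat F_Q(\w_{t+1})\le\E\hat F_Q(\w_t)-\tfrac\eta2\E\|\nabla\hat F_Q(\w_t)\|^2+\tfrac\eta2\zeta^2+\tfrac12L\eta^2s^2 .
\]
The average squared gradient is thus at most $2\Phi/A+4LG^2uA/(qh_q)+\zeta^2$. Substitute $A$. The failure events add at most $2\gamma G^2$.
\end{proof}

\section{Proofs of Theorem~\ref{the:privacy} and Proposition~\ref{prop:sync}}
\begin{proof}[Proof of Theorem~\ref{the:privacy}]
Fix $C$ and two datasets that differ in one record of $k\notin C$. Fix the adversary's coins and the lottery coins. Put $\Delta=2G/n$, and suppose first that $q>c$.

\emph{Step 1: removing the shares.} Let $\pi(x)=\prod_{j\in C}(1-x/j)=1+\sum_{s=1}^{\kappa}\pi_sx^s$. In each honest sharing, write $\mathbf r_s=\mathbf r'_s+\pi_s\mathbf y$ modulo $M$. The $\mathbf r'_s$ are uniform and independent of $\mathbf y$ and of the past. Since $j^s$ is an integer, the share for $j$ equals $\pi(j)\mathbf y+\sum_sj^s\mathbf r'_s$ modulo $M$.

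A simulator that draws the $\mathbf r'_s$ therefore knows all shares sent to $C$. It can compute an honest reply for the set $S$ from $\mathbf Y_S=\sum_{i\in S\setminus C}\mathbf y_i$. The chains, names and published models are determined by the replies, the lottery coins and the adversary's messages. So it suffices to tell the simulator $\mathbf Y_S$ at each honest reply. Given its transcript, each $\mathbf v_i$ is a fixed function of the data of $i$.

\emph{Step 2: counting forks.} Call a session name \emph{forked} once honest workers have replied to it with two different sets. From then on, tell the simulator every individual $\mathbf y_i$ with that name. For a given leader, the lists of sets held by the honest workers are at most $K$ paths from the root of a tree. A forked name is a branching node, and there are fewer than $K$ of these. Honest leaders cause no forks, so at most $cK$ names are forked.

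\emph{Step 3: composition.} Given the past, each new observation is Gaussian, with the same covariance under both datasets. Let $\nu_t$ be the Mahalanobis distance between the two means of observation $t$.

The first sum revealed under a name contains at least $h_q$ independent honest noises. It has $\nu_t^2\le\Delta^2/(h_q\sigma^2)$ if $k$ used its data under that name, and $\nu_t=0$ otherwise. Worker $k$ uses its data at most $T$ times. After a fork, the new information is the orthogonal projection of $(\mathbf y_i)_i$ away from the direction of the first sum. Its mean moves by at most $\Delta$, so it contributes at most $\Delta^2/\sigma^2$ in total. As $T\ge cKh_q$, every transcript has
\[
\sum_t\nu_t^2\le\frac{\Delta^2}{\sigma^2}\Big(\frac T{h_q}+cK\Big)\le2\rho .
\]
If $q\le c$, reveal every $\mathbf y_i$ instead. Then $\sum_t\nu_t^2\le T\Delta^2/\sigma^2=\rho$.

We finish as in \cite{fz}. Let $L_t$ be the conditional likelihood ratio of observation $t$. Under the second dataset, $\prod_tL_t^ae^{-a(a-1)\nu_t^2/2}$ is a martingale with mean one. Hence $\E\prod_tL_t^a\le e^{a(a-1)\rho}$, which is $\rho$-zCDP. For concurrent copies, the sums $\sum_t\nu_t^2$ add.
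\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sync}]
Let $\sigma_k^2=4G^2T/(n^2h_k\rho)$, and let $\mathbf v_i$ be the local gradient at the current iterate. Each of the $T$ steps takes three rounds.
\begin{enumerate}
\item Worker $i$ broadcasts $\mathbf v_i+\mathcal N(0,\sigma_1^2\mathbf I)$. For every $k$ with $c<k\le K$, it also shares $\mathbf v_i+\mathcal N(0,\sigma_k^2\mathbf I)$ with degree $c$. All noises are independent, and $M$ is large enough that reconstruction ever fails with probability at most $\gamma$.
\item It broadcasts the set $S$ of workers whose first-round messages it received.
\item If every set it received equals its own, and $|S|>c$, it broadcasts the sum over $S$ of its shares with index $k=|S|$.
\end{enumerate}
If $c+1$ replies arrive, the workers step with the reconstructed average. Otherwise they average the broadcasts of the first round.

In an honest run all workers see the same $S\supseteq Q$. The second option is used only if $|Q|\le c$, in which case $h_q=1$. So Lemma~\ref{lem:gd} applies with $s^2\le4G^2uT/(qh_q)$ for every $q\le|Q|$.

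For privacy, any two honest workers that reply have seen each other's sets. Thus at most one sum is opened per step, and it contains at least $h_{|S|}$ honest noises. This sum and the broadcast each contribute at most $\rho/T$ to $\sum_t\nu_t^2$. Steps 1 and 3 above now apply.

For the second claim, multiply all variances by $f+1$, and let no worker use its data in more than $(f+1)T$ steps. Exchange heartbeats forever, and restart whenever a worker falls silent. There are at most $f$ restarts. The last run has $S=Q$ throughout, so Lemma~\ref{lem:gd} applies with $\zeta=0$.
\end{proof}

\section{Proofs of Theorems~\ref{the:known} and~\ref{the:kraft}}
All lower bounds use the following prior. Let $\theta$ be uniform on $[-1,1]^D$ and $\mu=\theta/\sqrt D$. Given $\theta$, the random part of each record is an independent $\xi\in\{\pm D^{-1/2}\}^D$ with independent coordinates and mean $\mu$. Let $Z_k$ be the sum of $\xi-\mu$ over the records of worker $k$. For a view $V$, put $U_k=\E[Z_k\mid V,\theta]$. We write $Z_B$ and $U_B$ for sums over $k\in B$.

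\begin{lemma}\label{lem:fp}
(a) If $O$ is a bounded function of the records of $B$ and of independent coins, then $\E\langle O-\mu,Z_B\rangle\ge\frac13-\E\|O-\mu\|^2$.

(b) If $V$ is $\rho$-zCDP in the records of $k$, then $\E\|U_k\|^2\le7n^2\rho/D$. The same holds with $\rho=\epsilon^2$ under the conditions of Remark~\ref{rem:ed}.
\end{lemma}
\begin{proof}
(a) Fix a coordinate, with parameter $\vartheta$ and bits $X_i\in\{\pm1\}$ in the records of $B$. Let $\phi$ be that coordinate of $\sqrt D\,O$, and $g(\vartheta)=\E[\phi\mid\vartheta]$. Differentiating the product law gives $\E[\phi\sum_i(X_i-\vartheta)\mid\vartheta]=(1-\vartheta^2)g'(\vartheta)$. By integration by parts, the mean of this is $\E[2\vartheta\phi]\ge\frac13-\E(\phi-\vartheta)^2$. Average over the coordinates and use $\E[Z_B\mid\theta]=0$.

(b) Condition on $\theta$. Then $x:=\E\|U_k(V)\|^2=\sum_\xi\E\langle U_k(V),\xi-\mu\rangle$, with the sum over the $n$ records of $k$. Let $V'$ be the view when $\xi$ is replaced by an independent copy. It has the law of $V$ and is independent of $\xi$, whose covariance is at most $\mathbf I/D$. So $\langle U_k(V'),\xi-\mu\rangle$ has mean zero and second moment at most $x/D$.

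Given all the records, $\chi^2(V\|V')\le e^{2\rho}-1\le7\rho$. By Cauchy--Schwarz, each term of the sum is at most $\sqrt{7\rho x/D}$. Hence $x\le7n^2\rho/D$.

Under $(\epsilon,\delta)$-DP, note that the inner product is bounded by $4n$. Treating its positive and negative parts separately bounds each term by $(e^\epsilon-1)\sqrt{x/D}+8n\delta$. Hence $x\le3n^2\epsilon^2/D+16n^2\delta\le7n^2\epsilon^2/D$.
\end{proof}

For the quadratic loss take $D=d$, so that $\E\|U_k\|^2\le7/u$. The excess risk of $\w$ is $\frac12\|\w-\mu\|^2$. Models are bounded, so the reverse Fatou lemma shows that on any schedule with $|Q|\ge q$, under the prior,
\begin{equation}\label{eq:fatou}
\limsup_N\E\|\w^{(j)}_N-\mu\|^2\le2R(q)\qquad(j\in Q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{the:known}]
Let $Q=[q]$ and cycle through the events in $Q\times Q$. In the synchronous case, let the other workers stop before the first round. Partition $Q$ into blocks with sizes between $h_q$ and $2h_q$. Let $V$ list the messages sent between different blocks, and the models published, up to time $N$. For each block $B$, the coalition $Q\setminus B$ has at most $c$ members and sees $V$. So Lemma~\ref{lem:fp}(b) applies to every $k\in Q$.

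Given $\theta$, the blocks have independent records and coins. Each successive item of $V$ is a function of the earlier items and of the records and coins of one known block. By induction, the blocks remain independent given $(V,\theta)$. This is the rectangle property, as in \cite{bno}. For distinct blocks it gives $\E\langle U_B,U_{B'}\rangle=\E\langle Z_B,Z_{B'}\rangle=0$. Therefore
\[
\E\|U_Q\|^2\le\sum_B7|B|^2/u\le14qh_q/u,\qquad\text{and also}\qquad\E\|U_Q\|^2\le\E\|Z_Q\|^2\le qn .
\]
Let $e=\E\|\w^{(1)}_N-\mu\|^2$. Since $\w^{(1)}_N-\mu$ is a function of $(V,\theta)$, Lemma~\ref{lem:fp}(a) gives $\frac13-e\le\sqrt{e\,\E\|U_Q\|^2}$. Thus $e\ge\min\{\frac16,1/(36\,\E\|U_Q\|^2)\}\gtrsim R^*(q)$ for every $N$. Apply (\ref{eq:fatou}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:kraft}]
(a) Write $R_j=R(2^j)$, which is positive by Theorem~\ref{the:known}. We build a finite schedule on $[2^J]$ in stages $j=0,\dots,J$. In stage $j$, for each dyadic block $B$ of size $2^j$ in turn, cycle through the events in $B\times B$.

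So far, the members of $B$ have acted only in events of $B\times B$. Deleting all other events and continuing the cycle forever leaves their execution unchanged, and gives a valid schedule with live set $B$. By (\ref{eq:fatou}), we can stop the cycle at a deterministic time when the model $O_B$ of the first member of $B$ has $\E\|O_B-\mu\|^2\le3R_j$. Let $V$ consist of all the $O_B$. It is $\rho$-zCDP in every record.

Let $B'$ be the sibling of $B$, or the empty set if $j=J$. The model $O_B$ does not depend on the records of $B'$, so $\E\langle O_B-\mu,Z_{B'}\rangle=0$. If $R_j\le1/18$, Lemma~\ref{lem:fp}(a) then gives $\E\langle O_B-\mu,U_B-U_{B'}\rangle\ge1/6$. By Cauchy--Schwarz,
\[
\E\|U_B-U_{B'}\|^2\ge\frac1{108R_j}.
\]
The vectors $(\mathbf 1_B-\mathbf 1_{B'})/\sqrt{|B|+|B'|}$, one for each sibling pair and one for the root, form the orthonormal Haar basis. Level $j<J$ has $2^{J-j-1}$ pairs. Bessel's inequality yields
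\[
\sum_{j:\,R_j\le1/18}\frac{2^{J-2j-2}}{108R_j}\le\sum_{k\le2^J}\E\|U_k\|^2\le\frac{7\cdot2^J}u,
\]
which is (\ref{eq:kraft}).

(b) For each $j$ with $b_j>0$ and $2^j\ge2c$, run a copy of LC-DPGD with $q=2^j$ and budget $b_j\rho$. Here $h_q\ge q/2$. Each worker publishes the output of the finished copy with the best guarantee. Privacy follows from Theorem~\ref{the:privacy}.

The message pattern is still deterministic, so the final choice of copy depends only on the lottery coins. Given coins without collisions, the proof of Theorem~\ref{the:utility} bounds the risk of any finished chain, whatever the number of live workers. Copy $j$ finishes if $|Q|\ge2^j$, and all failure events together have probability $O(K\gamma)$. This proves the bound.

Now take any private protocol, with risks $R(\cdot)$. Put $b_J=1/2$. For $j<J$ put $b_j=u/(6048\cdot4^{j+1}R_{j+1})$ if $R_{j+1}\le1/18$, and $b_j=0$ otherwise. By (a), these sum to at most $1$. Let $q\ge4c$ and $2^j\le q<2^{j+1}$. If $j<J$, our risk at $q$ is $\lesssim1/(qn)+R_{j+1}$, and $R_{j+1}\le R(q)$. If $j=J$, it is $\lesssim R^*(q)$. By Theorem~\ref{the:known}, both are $\lesssim R(q)$.

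(c) Suppose $R(q)\le AR^*(q)$ for all $q$. Then $A\gtrsim1$ by Theorem~\ref{the:known}. For $2^j\ge2c$, the assumption $u\ge K/n$ gives $R^*(2^j)\le3u/4^j$. If also $4^j\ge54A$, then $R_j\le1/18$, and level $j$ contributes at least $1/(3A)$ to (\ref{eq:kraft}). There are at least $\log_2\frac K{c+1}-\frac12\log_2A-O(1)$ such levels. Hence $A=\Omega(\log\frac K{c+1})$.

For the upper bound, divide the budget equally among the $O(\log K)$ copies with parameters of the form $2^j$ or $c+2^j$, and select as in (b). For each $q$, one of these parameters $q'\le q$ has $q'\ge q/2$ and $h_{q'}\ge h_q/2$.
\end{proof}

\section{Proof of Theorem~\ref{the:het}}
The choice of stragglers will steer the minimizer into any one of $D$ small balls. Its position inside each ball reveals an independent statistic of the data. The schedule then visits all the balls.

\begin{proof}
\emph{Step 1: the live sets.} Let $D=43K^2n^2$, so that $D\le e^{m/8}$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{\pm1\}^m$. Greedy selection gives a set $\Gamma\subset\{\pm1\}^m$ of $D$ vectors at pairwise Hamming distance at least $m/4$. Regard $\mathbb R^m$ as a subspace of $\mathbb R^d$, with basis $\mathbf e_1,\dots,\mathbf e_m$.

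Let $g=\lfloor f/m\rfloor\ge f/(2m)$. Since $2mg\le K$, we can choose disjoint groups $H_i^+,H_i^-$ of $g$ workers for $i\in[m]$. Give the workers of $H_i^\pm$ the label $\pm\mathbf e_i$, and all others the label $\mathbf 0$. For $\mathbf s\in\Gamma$, let $Q_{\mathbf s}$ be the set of workers outside $\bigcup_iH_i^{-s_i}$. It has $q'=K-mg\ge K-f$ members, and their average label is $\mathbf z_{\mathbf s}=(g/q')\mathbf s$.

Put $r=g\sqrt m/(2q')$. Then $\|\mathbf z_{\mathbf s}\|=2r\le1/\sqrt m$, distinct points $\mathbf z_{\mathbf s}$ are at least $2r$ apart, and
\begin{equation}\label{eq:r}
r^2\ge\frac{f^2}{16mK^2}.
\end{equation}

\emph{Step 2: the loss.} Define
\[
\varphi(\mathbf x)=\begin{cases}r^2/4-\|\mathbf x\|^2/2,&\|\mathbf x\|\le r/2,\\ (r-\|\mathbf x\|)^2/2,&r/2\le\|\mathbf x\|\le r,\\0,&\|\mathbf x\|\ge r.\end{cases}
\]
This function is continuously differentiable, with $\|\nabla\varphi\|\le r/2$. On each piece its Hessian has norm at most $1$. Let $\mathbf a_{\mathbf s}=\mathbf z_{\mathbf s}+(r/4)\mathbf e_1$. A record is a pair $(\mathbf v,X)$ with $\|\mathbf v\|\le1$ and $X\in\{\pm1\}^\Gamma$, and its loss is
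\[
\ell(\w;\mathbf v,X)=\|\w-\mathbf v\|^2-\sum_{\mathbf s\in\Gamma}X_{\mathbf s}\,\varphi(\w-\mathbf a_{\mathbf s}).
\]
The supports of the bumps have disjoint interiors, so the sum has a $1$-Lipschitz gradient. Hence $\ell$ is $1$-strongly convex and $3$-smooth. Its gradient on $\W$ has norm at most $4+r/2\le5$.

In each record of worker $k$, let $\mathbf v$ be the label of $k$, and let $X=\sqrt D\,\xi$ be drawn from the prior of the previous section, with coordinates indexed by $\Gamma$. On the ball $\|\w-\mathbf a_{\mathbf s}\|\le r/2$ we have
\[
F_{Q_{\mathbf s}}(\w)=\|\w-\mathbf z_{\mathbf s}\|^2+\tfrac12\theta_{\mathbf s}\|\w-\mathbf a_{\mathbf s}\|^2+\text{const}.
\]
The gradient vanishes at
\[
\w^*_{\mathbf s}=\mathbf a_{\mathbf s}-\tau(\theta_{\mathbf s})\mathbf e_1,\qquad\tau(\vartheta)=\frac r{2(2+\vartheta)}\in\Big[\frac r6,\frac r2\Big].
\]
This point lies in that ball and has norm at most $9r/4<1$. It is therefore the minimizer over $\W$.

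Given a model $\w$, clip $\langle\mathbf a_{\mathbf s}-\w,\mathbf e_1\rangle$ to $[r/6,r/2]$ and apply $\tau^{-1}$ to obtain $\hat\theta_{\mathbf s}$. Since $|\tau'|\ge r/18$ on $[-1,1]$,
\begin{equation}\label{eq:dec}
(\hat\theta_{\mathbf s}-\theta_{\mathbf s})^2\le\frac{324}{r^2}\|\w-\w^*_{\mathbf s}\|^2\le\frac{648}{r^2}\big(F_{Q_{\mathbf s}}(\w)-\min F_{Q_{\mathbf s}}\big).
\end{equation}

\emph{Step 3: the schedule.} Fix any $\alpha>\Rh(K-f)$. The schedule has one stage for each $\mathbf s\in\Gamma$, in which it cycles through the events in $[K]\times Q_{\mathbf s}$. If there is a server, its events are included in every cycle.

If stage $\mathbf s$ went on forever, the whole schedule would satisfy Assumption~\ref{as:sched} with live set $Q_{\mathbf s}$. By the reverse Fatou lemma, we can therefore end the stage at a deterministic time when a fixed member of $Q_{\mathbf s}$ has expected excess risk at most $\alpha$ for $F_{Q_{\mathbf s}}$, under the prior. Compute $\hat\theta_{\mathbf s}$ from its published model, and begin the next stage.

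\emph{Step 4: fingerprinting.} The vector $O=(\hat\theta_{\mathbf s})_{\mathbf s\in\Gamma}/\sqrt D$ is computed from models published in a single finite execution. So it is $\rho$-zCDP in every record, with or without a server. By (\ref{eq:dec}), $e:=\E\|O-\mu\|^2\le648\alpha/r^2$. Lemma~\ref{lem:fp} with $V=O$ and $B=[K]$ gives
\[
\frac13-e\le\sqrt{e\cdot\frac{7K^2n^2\rho}{D}}\le\sqrt{\frac{7e}{43}} .
\]
This is false for $e\le1/6$. Hence $\alpha>r^2/3888$. Letting $\alpha$ decrease to $\Rh(K-f)$ and using (\ref{eq:r}), we obtain
\[
\Rh(K-f)\ge\frac{f^2}{62208\,mK^2}.
\]
Since $m\lesssim\log(Kn)$, the theorem follows.
\end{proof}

\end{document}
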